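# Certifying Is Harder than Finding: Combinatorial Pure Exploration under Precedence Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial pure exploration (CPE), a learner samples $n$ arms to identify the best member of a decision class $\mathcal M$. Chen, Lin, King, Lyu and Chen (2014) proved that $\tilde O(\mathrm{width}(\mathcal M)^2\mathbf H)$ samples suffice in both the fixed confidence and the fixed budget setting, while their lower bound was $\Omega(\mathbf H)$. We study this gap for a textbook polynomial-time problem, the selection of a set subject to precedence constraints. Rewards are unit-variance Gaussians, and $\Delta$ is the gap between the two best sets.

For every $\eta>0$ we construct precedence constraints under which every fixed confidence algorithm needs $n^{3-\eta}/\Delta^2\ge n^{-\eta}\,\mathrm{width}(\mathcal M)^2\mathbf H$ samples on some instance of gap $\Delta$. The squared width is therefore necessary, up to $n^\eta$, for a class with an efficient maximization oracle. In contrast, under any precedence constraints, a fixed budget of $\tilde O(n+n^2/\Delta^2)$ samples suffices for an estimator with unrestricted computation. The two settings are thus separated by a factor $n^{1-o(1)}$. Our main tool is an almost linear query lower bound for estimating a maximum flow in a known network with $m$ arcs, to within an additive $m/\mathrm{polylog}\,m$.

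## 1 Introduction

Pure exploration in multi-armed bandits has two standard formulations. With a fixed budget, the learner has to find the best object. With fixed confidence, it must also collect enough evidence to stop. For the single best arm, the two tasks cost the same up to logarithmic factors.

Chen et al. [1] extended both formulations to arbitrary families of sets. Their algorithms, CLUCB and CSAR, work for every decision class with a maximization oracle. Both use $\tilde O(\mathrm{width}(\mathcal M)^2\mathbf H)$ samples, where $\mathbf H$ is the sum of the inverse squared gaps of the arms and the width is the size of the exchanges needed to move between feasible sets. Their lower bound has no width factor, and they conjectured that some dependence on the size of exchanges is unavoidable.

Chen, Gupta, Li, Qiao and Wang [2] observed that two disjoint paths already force one factor of the width. They also constructed a class that forces the second factor. That class is an exponentially large combinatorial design with no known efficient oracle, and it is just as hard with a fixed budget. Two questions remain. Is the second factor needed for the efficiently solvable problems that motivated CPE? And do the two settings really have the same complexity, as the two upper bounds suggest?

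**Our results.** We answer both questions using *closure classes*, in which choosing an arm may require choosing certain other arms. The offline problem is known as project selection and reduces to one minimum cut [3]. All our bandit results assume unit-variance Gaussian rewards.

For fixed confidence, we show that the upper bound of CLUCB is tight on some closure classes, up to a factor $n^\eta$ for any $\eta>0$ and logarithmic factors (Theorem 1). In terms of the smallest gap $\Delta$, the worst-case cost is $n^{3-o(1)}/\Delta^2$. The proof rests on a lower bound for noiseless queries, which may be useful elsewhere: in certain known networks with $m$ arcs, estimating the maximum flow to within $m/\mathrm{polylog}\,m$ requires reading $m^{1-\eta}$ capacities (Theorem 2).

For fixed budget, we show that $\tilde O(n+n^2/\Delta^2)$ samples suffice on every closure class (Theorem 3). The estimator comes from a minimax argument, and we do not claim that it is computationally efficient. Hence, on the same class and at the same gap, certifying the optimum can cost $n^{1-o(1)}$ times as much as finding it.

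## 2 Problem Formulation

There are $n$ arms. A pull of arm $e$ returns an independent sample from $\mathcal N(w(e),1)$, where $\boldsymbol w\in\mathbb R^n$ is unknown. Write $w(M)=\sum_{e\in M}w(e)$. The learner knows a decision class $\mathcal M\subseteq2^{[n]}$ and seeks $M_*=\arg\max_{M\in\mathcal M}w(M)$.

In the *fixed confidence* setting the learner decides when to stop. It is *$\delta$-correct* if, for every $\boldsymbol w$ with a unique optimum, it returns a wrong set with probability at most $\delta$. In the *fixed budget* setting the number of pulls is set in advance.

**Gap.** The gap of an instance is $\Delta=w(M_*)-\max_{M\ne M_*}w(M)$. The gap $\Delta_e$ of arm $e$ is defined in the same way, with the maximum restricted to sets that disagree with $M_*$ on $e$. Then
$$\mathbf H=\sum_e\Delta_e^{-2}\le n/\Delta^2 .$$

**Width.** The width of $\mathcal M$ [1] is the least $k$ with the following property. For all $M,M'\in\mathcal M$ and $e\in M\setminus M'$, there is a set $X\subseteq M\triangle M'$ with $e\in X$ and $|X|\le k$ such that $M\triangle X$ and $M'\triangle X$ lie in $\mathcal M$. It is at most $n$.

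**Closure classes.** Let $G$ be a directed graph on $[n]$, and say that $u$ *requires* $v$ if $u\to v$ is an arc. A set is *closed* if it contains everything that its members require. The class $\mathcal M_G$ of closed sets is preserved by unions and intersections. It has a polynomial-time maximization oracle for weights of either sign [3].

## 3 Lower Bound

Our main result is the following.

**Theorem 1.** *Fix $\eta\in(0,1)$. For infinitely many $n$ there is an acyclic graph $G$ on $n$ arms with the following property. For every $\Delta>0$ and every $0.1$-correct algorithm for $\mathcal M_G$, there is an instance of gap $\Delta$ on which, with probability at least $3/4$, the number of samples satisfies*
$$T\;\ge\;\frac{n^{3-\eta}}{\Delta^2}\;\ge\;n^{-\eta}\,\mathrm{width}(\mathcal M_G)^2\,\mathbf H .\tag{1}$$

Apart from an additive $O(n)$, CLUCB uses $O(\mathrm{width}(\mathcal M)^2\mathbf H\log(n\mathbf H/\delta))$ samples with probability $1-\delta$ [1, Theorem 1]. So the exponent 2 cannot be lowered for closure classes, even with unlimited computation.

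The theorem also bears on the instance-wise lower bound of [2]. That bound is the minimum of $\sum_e\tau_e$ over allocations satisfying $\sum_{e\in M\triangle M_*}1/\tau_e\le(w(M_*)-w(M))^2$ for all $M$. It is at most $n^2/\Delta^2$. The algorithm of [2] exceeds it by a factor $\log|\mathcal M|\le n$, besides logarithmic terms. By Eq. (1), this loss is necessary for closure classes up to $n^\eta$.

### 3.1 Estimating a maximum flow

A *network* is a directed multigraph with a source $s$, a sink $t$ and $m$ arcs. For $x\in\{0,1\}^m$, arc $i$ is *open* if $x_i=1$. Let $F(x)$ be the maximum $s$–$t$ flow when open arcs have capacity one and the others have capacity zero.

A query algorithm knows the network and reads bits of $x$, adaptively and with randomization. Its *advantage* on two distributions is the absolute difference of its acceptance probabilities.

**Theorem 2.** *Fix $\nu<1$. There are constants $\alpha,C>0$ such that for every large $K$ there exist a network with at most $K\log^CK$ arcs, a number $\theta$, and distributions $P^+,P^-$ on $x$ that satisfy the following as $K\to\infty$.*

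*(a) With probability $1-o(1)$, $F(x)\ge\theta+\alpha K$ under $P^+$ and $F(x)\le\theta-\alpha K$ under $P^-$.*

*(b) The largest advantage of an algorithm that reads at most $K^\nu$ bits is $o(1)$.*

**Proof idea.** We encode a network with $N$ arcs as one with $N\,\mathrm{polylog}\,N$ arcs. The maximum flow is preserved up to a known shift and a small error. However, $Q$ reads of the new network can be simulated with about $Q^2/N$ reads of the old one. Each encoding thus squares the fraction of the input that an algorithm sees, and repeating it gives the exponents $1/2,3/4,7/8,\dots$

To encode an arc, we split its bit into three shares and hide each share in a random maze. Flow crosses the maze along rare *special* edges. An algorithm that searches for these edges keeps meeting *mixers*, which erase what it has learned. The mixers are common enough to defeat the search, but their total capacity is too small to change the flow much. What the algorithm learns then comes essentially from birthday collisions.

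## 4 Fixed Budget Algorithm

The difficulty in Theorem 1 lies in deciding to stop. Finding the optimum is much cheaper.

**Theorem 3.** *Let $G$ be any directed graph on $n$ arms, let $\Delta>0$, and let $\delta\in(0,1)$. There is a randomized estimator that pulls every arm*
$$\left\lceil\frac{800\,n\log^2(40n)}{\Delta^2}\right\rceil\cdot\left\lceil4\log\frac1\delta\right\rceil\tag{2}$$
*times and returns $M_*$ with probability at least $1-\delta$ on every instance of $\mathcal M_G$ with gap at least $\Delta$.*

Given a budget and $\delta$, one uses the smallest $\Delta$ that the budget allows, so no knowledge of the instance is needed. The rate $n^2/\Delta^2$ is optimal up to logarithmic factors in the worst case over $G$. Indeed, if $G$ is a directed cycle, the learner must distinguish $w\equiv\Delta/n$ from $w\equiv-\Delta/n$.

The proof uses the following property of closure classes. Call $\boldsymbol u\in\mathbb R^n$ *generic* if all its subset sums are distinct.

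**Lemma 1.** *Let $\boldsymbol w$ have optimum $M_*\in\mathcal M_G$ and gap at least $\Delta$, and let $\boldsymbol u$ be generic. There is a set $I$ of at most $4\|\boldsymbol w-\boldsymbol u\|_1/\Delta$ arms such that $M_*$ maximizes $u$ among the closed sets that agree with $M_*$ on $I$.*

In other words, a few correct accept or reject decisions make up for an inaccurate weight vector. Exponentially many closed sets may be nearly optimal for $\boldsymbol u$, but few of them can be optimal *with a gap* for a nearby vector.

Theorems 1 and 3 together separate the two settings.

**Corollary 1.** *Fix $\eta\in(0,1)$. For infinitely many $n$ there is a closure class such that, for every $\Delta\in(0,1]$ and error probability $0.1$, the worst-case sample complexity over instances of gap at least $\Delta$ is $O(n^2\log^2n/\Delta^2)$ with a fixed budget and $\Omega(n^{3-\eta}/\Delta^2)$ with fixed confidence.*

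## 5 Related Work

The bounds of [1] were refined by Chen et al. [2], by Cao and Krishnamurthy [4], and by Katz-Samuels et al. [5]. The last work gives Gaussian-width upper bounds of the same form for both settings, and a matching lower bound for non-interactive maximum likelihood. Maiti, Xu and Jamieson [6] study the power of adaptive sampling in linear bandits. For the relation between the two settings in best arm identification, see [7, 8].

The closest lower bound to ours is the design-based construction of [2], which gives $\Omega(n^3/\Delta^2)$ in our notation. It measures the cost of identifying the optimum, so Theorem 3 rules out such an argument for closure classes.

The proof of Theorem 2 draws on lower bounds for sublinear algorithms. The birthday argument goes back to Goldreich and Ron [9]. Behnezhad, Roghani and Rubinstein used rare special edges protected by a hierarchy of misleading vertices [10], and used recursion to pass the birthday barrier for maximum matching [11]; see also [12]. We adapt both ideas. The nearly quadratic bounds of [11, 12] concern dense graphs, where the input is polynomially larger than the additive error. Theorem 1 needs the two to be nearly equal, in a graph known to the algorithm. The encoding and the exact simulations of Appendix A achieve this. We also use two-phase random routing [13], and Theorem 3 uses the I-MMSE identity [14].

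## 6 Conclusion

For closure classes with Gaussian rewards, the worst-case sample complexity at gap $\Delta\le1$ is $n^{3\pm o(1)}/\Delta^2$ with fixed confidence and $n^2/\Delta^2$ with a fixed budget, up to logarithmic factors. The second factor of the width in the bound of CLUCB is therefore necessary for a standard polynomial-time problem, where it is the cost of certification.

We have not shown that the estimator of Theorem 3 can be made efficient, or that its bound can be sharpened to $\tilde O(n\mathbf H)$. Our lower bound makes no claim about paths or matchings.

---

# Supplementary Material

## Organization

Appendix A proves Theorem 2. Appendix B derives Theorem 1 from it. Appendix C proves Lemma 1 and Theorem 3.

## A Analysis of Flow Estimation (Theorem 2)

**Notations.** All asymptotics are for $K\to\infty$, and "polylog" means bounded by a constant power of $\log K$. Let $D$ be a network with $N=2^\ell$ arcs, where $K\le N\le K\,\mathrm{polylog}$. Set
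$$\varepsilon=\frac{K}{N\ell^3},\qquad\rho=\frac{\varepsilon}{12},\qquad d=\left\lceil\frac{\ell^4}{\rho}\right\rceil,\qquad J=\left\lceil\frac d\varepsilon\right\rceil,\qquad L=2+3\ell .$$
The numbers $d$, $J$ and $L$ are polylog. We construct a fixed network $D^*$ and a random encoding $x\mapsto x^*$.

### A.1 Construction

**Step (1): Shares.** Draw $y^1,y^2,y^3\in\{0,1\}^N$ uniformly subject to $y^1\oplus y^2\oplus y^3=x$. Replace arc $i$ by four parallel paths of length three, one for each triple with $k_1\oplus k_2\oplus k_3=1$. The $r$-th arc of that path is open if and only if $y^r_i=k_r$. Exactly $x_i$ of the paths are fully open, so the maximum flow is unchanged.

Next, take each of these $12N$ arcs $a\to b$, and let $\lambda\in\{0,1\}$ indicate that it is open. Replace it by two new nodes $p,q$ with

- always-open arcs $a\to p$, $q\to p$ and $q\to b$;
- arcs $s\to q$ and $p\to t$, which are open if and only if $\lambda=1$.

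Fix the sides of $a$ and $b$ in an $s$–$t$ cut with source side $S$, and place $p,q$ optimally. The five arcs then cost $\lambda+\lambda\cdot\mathbf 1[a\in S,\,b\notin S]$. For $\lambda=0$, put $p\in S$ and $q\notin S$. For $\lambda=1$, the path $s,q,p,t$ must always be cut. If $a\in S$ and $b\notin S$, the disjoint paths $a,p,t$ and $s,q,b$ must both be cut, and the same placement costs 2. Otherwise, placing $p,q$ together on a suitable side costs 1.

The indicators $\lambda$ sum to $6N$, so the resulting network $D_1$ has maximum flow $F(x)+6N$.

The arcs of $D_1$ that depend on the shares fall into twelve *banks*: two sink banks and two source banks for each share $y$. A sink bank consists of arcs $p(v,k)\to t$ for $v\in[N]$ and $k\in\{0,1\}$, open if and only if $y_v=k$. A source bank consists of arcs $s\to q(v,k)$ under the same rule.

**Step (2): Mazes.** We build one maze for each share $y$, with independent randomness. Draw independent uniform permutations $\beta_1,\dots,\beta_d$ of $[N]$. For each *vertex* $u\in[N]$ and *color* $c\in[d]$ there is an *edge* $e=(u,c)$ with tail $u$ and head $v=\beta_c(u)$. Put $\omega_e=y_u\oplus y_v$.

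The maze at level $j$ has a set of $2+3j$ *slots*. Each edge carries a permutation $\pi_e$ of the slots. Each vertex carries a *tag* $\tau_v=(\tau_v(0),\tau_v(1),\tau_v(2))$, which is a triple of slots. At level 0 the slots are $0$ and $1$, and
$$\pi_e(k)=k\oplus\omega_e,\qquad\tau_v=(0,1,y_v).$$

We obtain level $j$, written $(\pi',\tau')$, from level $j-1$, written $(\pi,\tau)$, as follows. All random choices are independent.

1. Add slots $(j,0),(j,1),(j,2)$. Extend $\pi_e$ to $\bar\pi_e$ by sending $(j,k)$ to $(j,k\oplus\omega_e)$ for $k\in\{0,1\}$ and fixing $(j,2)$.
2. Give each edge a *type*. It is *$k$-special* with probability $\rho$ for each $k\in\{0,1,2\}$, and *ordinary* otherwise. If $e$ is $k$-special and has tail $u$, let $\sigma_e$ exchange $(j,k)$ with $\tau_u(k)$. Otherwise let $\sigma_e$ be the identity.
3. Give each vertex $v$ a uniform permutation $g_v$ of the slots, and make $v$ a *mixer* with probability $\varepsilon$. Each of the $2d$ edge ends at $v$ receives a permutation $h$. If $v$ is a mixer, these are independent and uniform. Otherwise they all equal $g_v$.
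4. Set
$$\pi'_e=h_e^{\rm head}\circ\bar\pi_e\circ\sigma_e\circ(h_e^{\rm tail})^{-1},\qquad\tau'_v(k)=g_v(j,k).\tag{3}$$

From now on $(\pi,\tau)$ denotes level $\ell$, which has $L$ slots. Replace each sink bank for $y$ by a separate copy of the following structure.

- Each pair $(v,z)$ of a vertex and a slot has an entry node and an exit node, joined by two parallel *internal* arcs.
- For each edge $e$ from $u$ to $v$ and each slot $z$, one arc, called a *wire*, goes from the exit of $(u,z)$ to the entry of $(v,\pi_e(z))$.
- For $k\in\{0,1\}$, one arc goes from $p(v,k)$ to the entry of $(v,\tau_v(k))$.
- Two parallel arcs go from the exit of $(v,\tau_v(2))$ to $t$.

For a source bank, reverse all these arcs and use $q,s$ in place of $p,t$. Call the resulting network $D_2$.

**Step (3): Routers.** The arcs of $D_2$ are random, so we embed them in a fixed network. For the arcs determined by tags, we include the arcs for all $L$ possible slots and open the correct ones. For the wires we use routers.

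Identify $[N]$ with $\{0,1\}^\ell$. A *router* has $N$ inputs, $N$ outputs, and interior nodes $[J]\times\{0,\dots,2\ell\}\times\{0,1\}^\ell$. A *seed* is a pair $(\kappa,\mu)\in[J]\times\{0,1\}^\ell$. With this seed, the *route* from input $u$ to output $v$ passes through
$$(\kappa,\,i,\,\mu_1\cdots\mu_i\,u_{i+1}\cdots u_\ell)\quad\text{for }i=0,\dots,\ell,$$
and then through
$$(\kappa,\,2\ell-i,\,\mu_1\cdots\mu_i\,v_{i+1}\cdots v_\ell)\quad\text{for }i=\ell-1,\dots,0 .$$
The router contains the $O(J\ell N)$ arcs that lie on possible routes. The first half of a route, up to layer $\ell$, depends only on $u$ and the seed. The second half depends only on $v$ and the seed.

Each edge $(u,c)$ draws an independent uniform seed and takes the route from $u$ to $\beta_c(u)$. A node in layer $i$ or $2\ell-i$, where $i\le\ell$, can be used by $2^i$ routes of color $c$, each with probability $2^{-i}/J$. Hence
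$$\mathbb E[\text{number of routes of color }c\text{ through a given interior node}]=1/J.\tag{4}$$

In each sink bank, place one router for each color $c$ and slot $z'$, and open the arcs on the routes of color $c$. Identify its output $v$ with the entry of $(v,z')$. For every slot $z$, join the exit of $(u,z)$ to its input $u$ by a *feeder* arc, which is open if and only if $\pi_{(u,c)}(z)=z'$. Source banks are again reversed.

This defines $D^*$ and $x^*$. The network $D^*$ does not depend on $x$ or on the random choices, and it has $N\,\mathrm{polylog}$ arcs. Write $F^*$ for its maximum flow.

### A.2 The Flow Is Preserved

**Lemma 2.** *Uniformly in $x$, with probability $1-o(1)$ we have $|F^*(x^*)-F(x)-6N|\le K/\sqrt\ell$.*

*Proof.* Define the *clean* maze by keeping all types, but using no mixers and setting every $g_v$ to the identity. We make three comparisons.

**Clean mazes behave like banks.** In a clean maze, number some of the slots at $v$ by *positions*. Slot $(j,y_v)$ has position $-j$, slot $y_v$ has position $0$, and slot $(j,2)$ has position $j$. Call these slots *live* and the others *dead*.

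An edge that is ordinary at every level preserves positions. Each $\sigma_e$ exchanges two live slots or two dead slots. So no wire joins a dead slot to a live one. The node $p(v,k)$ feeds slot $(\ell,k)$, and only the slots $(\ell,2)$ feed $t$. Therefore no flow can reach $t$ through the bank from $p(v,k)$ if $k\ne y_v$.

We show that all the nodes $p(v,y_v)$ can send one unit to $t$ simultaneously. For $-\ell\le i<\ell$, call an edge with tail $u$ an *$i$-step* in the following cases:

- $i<0$, and the edge is $y_u$-special at level $-i$ and ordinary at all other levels;
- $i\ge0$, and the edge is $2$-special at level $i+1$ and ordinary at all other levels.

An $i$-step takes position $i$ to position $i+1$. For fixed $i$, edges are $i$-steps independently with probability $\rho'=\rho(1-3\rho)^{\ell-1}\ge\rho/2$. By the Chernoff bound, except with probability $8N\ell e^{-\ell^2/384}=o(1)$, every vertex has $(1\pm\frac1{8\ell})\rho'd$ incoming and outgoing $i$-steps for every $i$.

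Start with one unit at position $-\ell$ of every vertex, and split the flow at position $i$ evenly among the outgoing $i$-steps. The load of a slot never exceeds
$$\Big(1+\frac2{8\ell-1}\Big)^{2\ell}\le e^{4/7}<2,$$
and the load of a wire never exceeds 1. All capacities are respected. The same holds for source banks by reversal. So with probability $1-o(1)$, the network built from clean mazes has maximum flow $F(x)+6N$.

**Mixers.** By induction on Eq. (3), we can rename the slots at each vertex so that the true maze agrees with the clean maze on all tags, and on all edges whose endpoints are never mixers. The renaming at $v$ is the composition of the permutations $g_v$ of all levels, each extended by the identity on later slots.

In both networks, delete the $2L$ internal arcs of each vertex that is a mixer at some level. The wires at these vertices become useless, so the two networks now have the same maximum flow. Each deletion changes a maximum flow by at most one. The expected number of deletions is $O(L\cdot\ell\varepsilon N)=O(K/\ell)$.

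**Routers.** Call an edge *faulty* if its route shares an interior node with another route of the same color. By Eq. (4), this has probability at most $(2\ell+1)/J$. Delete the wires of faulty edges from $D_2$, and their open feeder arcs from $D^*$. Flow that enters a router can now follow only its own route, so the two networks have the same maximum flow. The expected number of deletions is $O(L\cdot Nd\ell/J)=O(K/\ell)$.

Markov's inequality completes the proof. $\square$

### A.3 Main Lemmas

We allow two kinds of queries to a maze at any level. An *edge query* names a vertex, a color and a direction, and returns the other endpoint of that edge together with $\omega_e$ and $\pi_e$. A *tag query* names $v$ and returns $\tau_v$. An edge that is already known is never queried again.

A vertex is *touched* once it has appeared in a query or an answer in any of the three mazes. An edge query is *closing* if the returned endpoint is already touched, which includes loops. Otherwise, the named vertex becomes the *parent* of the returned one. A simulation is *exact* if the simulated algorithm receives answers with the correct joint distribution.

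**Lemma 3** (Routers). *For any fixed level-$\ell$ mazes, $Q$ reads of $x^*$ can be simulated exactly with at most $6Q$ maze queries in expectation.*

*Proof.* A read outside the routers takes at most one maze query. It remains to treat router arcs, and we may fix the share and the color $c$.

For an arc $f$ in the first half, let $A_u(f)$ be the set of seeds for which the route from input $u$ uses $f$. For an arc in the second half, define $A'_v(f)$ likewise for output $v$. Write $|\cdot|$ for density in the set of seeds. By Eq. (4), $\sum_u|A_u(f)|\le1$ and $\sum_v|A'_v(f)|\le1$.

The simulator keeps sets $U_u$ and $U'_v$ of excluded seeds, initially empty. A route is *exposed* once the simulator has queried its edge and chosen its seed. We maintain the following invariant. Given the history, the seeds of the unexposed routes are independent, and the seed of the route from $u$ to $v$ is uniform outside $U_u\cup U'_v$, where both sets have density at most $1/4$.

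To answer a read of an arc $f$ in the first half, treat each unexposed input $u$ as follows.

- If $|U_u\cup A_u(f)|>1/4$, query its edge and expose the route, drawing the seed from its conditional law.
- Otherwise, the conditional probability $p_u$ that the route uses $f$ is at most $\bar p_u=2|A_u(f)|\le1/2$. With probability $\bar p_u$, query the edge, compute $p_u$, and declare a hit with probability $p_u/\bar p_u$. After a hit, expose the route with a seed conditioned to lie in $A_u(f)$. If there is no hit, whether or not the edge was queried, add $A_u(f)$ to $U_u$.

Answer that $f$ is open if and only if an exposed route uses it. Arcs in the second half are treated symmetrically, using outputs and backward queries.

A hit has probability exactly $p_u$, so the invariant holds and the simulation is exact. Each read contributes total density at most one. Over $Q$ reads, the first case therefore occurs at most $4Q$ times. The second case makes at most $2Q$ queries in expectation. $\square$

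The next lemma is the core of the proof.

**Lemma 4** (Removing a level). *Fix the mazes at level $j-1$. Consider an algorithm for the random level-$j$ mazes that makes $Q_j$ tag queries and $C_j$ closing queries in expectation. It can be simulated exactly by an algorithm for level $j-1$ that makes the same edge queries and satisfies*
$$Q_{j-1}\le\frac{Q_j+3C_j}{4},\qquad C_{j-1}\le C_j .$$

*Proof.* We describe the simulation for one maze. A vertex is a *root* for this maze unless it acquired its parent through an edge of this maze. Every edge query is forwarded to level $j-1$, which supplies the endpoint, $\omega_e$ and $\bar\pi_e$.

Suppose that a non-closing edge $e$ reaches a new vertex $v$. The permutation $h$ at the end of $e$ at $v$ is uniform. It is independent of the mixer status of $v$, the type of $e$, and all variables of earlier vertices and edges. Given these, Eq. (3) is a bijection between $h$ and $\pi'_e$. So $\pi'_e$ is also uniform and independent of them.

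We may therefore generate the maze in a different order. Answer with a fresh uniform $\pi'_e$, and *define* $h$ by Eq. (3). The mixer statuses, types and remaining free permutations are still independent, and we draw each one only when it is needed. The following procedure computes $g_v$.

> **Resolve**$(v)$
> 1. If $v$ is already resolved, return.
> 2. Draw the mixer status of $v$.
> 3. If $v$ is a mixer or a root, draw $g_v$ uniformly and return.
> 4. Otherwise let $e$ join $v$ to its parent $u$. Call Resolve$(u)$ and draw the type of $e$.
> 5. If $e$ is special, query the level-$(j-1)$ tag of its tail to obtain $\sigma_e$.
> 6. Solve Eq. (3) for the permutation at the end of $e$ at $v$. This is $g_v$.

At a resolved non-mixer, every $h$ equals $g_v$. At a resolved mixer, $h$ is drawn afresh for each end other than that of the parent edge, and the latter is never needed. So step 6 can be carried out.

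A tag query is answered by resolving its vertex. A closing query is answered by resolving both endpoints, drawing the type of the edge, querying the old tag of its tail if it is special, and evaluating Eq. (3). We have only postponed independent random choices, so the simulation is exact.

There are at most $Q_j+2C_j$ outermost calls to Resolve in expectation. A call stops at the first new mixer, so it draws at most $1/\varepsilon$ statuses in conditional expectation. It draws no more types than statuses. Each closing query draws one more type. Each newly drawn type is special with probability $3\rho$, whatever the history. Hence
$$Q_{j-1}\le3\rho\left(\frac{Q_j+2C_j}{\varepsilon}+C_j\right)\le\frac{Q_j+3C_j}4 .$$
The simulator touches only vertices that the original algorithm has touched, so $C_{j-1}\le C_j$. $\square$

**Lemma 5** (Shares). *An algorithm for the level-0 mazes that makes $Q_0$ tag queries and $C_0$ closing queries in expectation can be simulated exactly with at most $Q_0+2C_0$ reads of $x$ in expectation.*

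*Proof.* The simulator draws the permutations $\beta_c$ itself. Suppose that a non-closing edge $e$ of maze $r$ leads from $u$ to a new vertex $v$. The bit $y^r_v$ is uniform and independent of all earlier shares. So we answer with a fresh bit $\omega_e$ and define $y^r_v=y^r_u\oplus\omega_e$, without computing it. Call this the *inherited* share of $v$.

A tag query requests the value of one share, and a closing query requests two. A request for a value $y^r_v$ that is not yet known is served as follows.

1. If it is inherited, request $y^r_u$ at the parent and add $\omega_e$.
2. Otherwise, if at most one share of $v$ is inherited or known, draw a fresh bit.
3. Otherwise, read $x_v$, request the other two shares of $v$, and return the sum of the three bits modulo 2.

Any two shares at a vertex are independent and uniform, and different vertices are independent. So this is exact.

In case 3, at least one of the other two shares was drawn earlier in case 2. The recursion therefore never branches, and each outermost request draws at most one fresh bit. Also, $x_v$ is read at most once, and only if a fresh bit was drawn at $v$. So the number of reads is at most the number of outermost requests. $\square$

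**Lemma 6.** *Let $Q\ge1$ and $Q'=Q\log K\le N/2$. An algorithm that reads $Q$ bits of $x^*$ can be simulated, with total variation error at most $6/\log K$, by one that reads at most $13Q'^2/N$ bits of $x$ in expectation.*

*Proof.* Apply Lemma 3, and abort if more than $Q'$ maze queries are needed. By Markov's inequality this has probability at most $6/\log K$.

To count closing queries, condition on all randomness except the permutations $\beta_c$. Here types are indexed by tail and color, and the permutations $h$ by vertex, color and direction. Every answer is then determined by the queried values of the $\beta_c$. So the endpoint returned by a new edge query is uniform over at least $N-Q'$ vertices, of which at most $2Q'$ are touched. Thus $C_\ell\le4Q'^2/N$.

Applying Lemma 4 at all $\ell$ levels gives $C_0\le C_\ell$ and $Q_0\le4^{-\ell}Q'+C_\ell$. By Lemma 5, the expected number of reads is at most $Q'/N^2+3C_\ell\le13Q'^2/N$. $\square$

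### A.4 Proof of Theorem 2

Call $\nu\in[0,1)$ *attainable* if some family of networks with $K\,\mathrm{polylog}$ arcs satisfies (a), and satisfies (b) for every exponent smaller than $\nu$. The value $0$ is attainable. Take $K$ parallel arcs, all open under $P^+$ and all closed under $P^-$. A negative exponent allows no reads.

Suppose that $\nu$ is attainable. Pad the network with closed arcs until it has $N=2^\ell\ge K$ arcs, and apply the encoding to both distributions. By Lemma 2, property (a) holds with $\theta+6N$ and $\alpha/2$.

Let $0\le\nu'<(1+\nu)/2$, and choose $\nu''$ with $2\nu'-1<\nu''<\nu$. By Lemma 6, an algorithm that reads $K^{\nu'}$ new bits can be simulated with error $o(1)$ using
$$13K^{2\nu'-1}\log^2K=o(K^{\nu''})$$
old bits in expectation. Aborting before it exceeds $K^{\nu''}$ reads adds an error $o(1)$. So its advantage is $o(1)$, and $(1+\nu)/2$ is attainable.

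By induction, $1-2^{-k}$ is attainable for every fixed $k$. $\square$

## B Proof of Lower Bound (Theorem 1)

Apply Theorem 2 with $\nu=1-\eta/6$ and large $K$. Let the network have $m$ arcs and no isolated nodes. Put $g=\alpha K$. Property (a) implies $g\le\theta\le m$.

**Step (1): The decision class.** There is one arm for each node, two arms $p_i,q_i$ for each arc $i$, and one further arm $o$. For an arc $i$ from $a$ to $b$, arm $a$ requires $p_i$, and $q_i$ requires both $p_i$ and $b$. Every arm other than $o$ requires $o$. This graph $G$ is acyclic, and $\alpha K\le n\le K\,\mathrm{polylog}$.

Given $x$, define
$$w_x(q_i)=x_i,\quad w_x(p_i)=-x_i,\quad w_x(s)=\theta+g,\quad w_x(t)=-\theta-g,\quad w_x(o)=-g,$$
and give the other nodes weight zero.

Consider a nonempty closed set whose set of nodes is $S$. The pair $p_i,q_i$ contributes at most zero, and it contributes $-x_i$ if arc $i$ leaves $S$. These bounds are attained by including $p_i$ when $a\in S$, and $q_i$ when $a,b\in S$. So the best closed set with $s\in S$ and $t\notin S$ has weight $\theta-F(x)$. All other nonempty closed sets have weight at most $-g$, with equality for $\{o\}$.

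Let the mean rewards be $\gamma\boldsymbol w_x$, where $\gamma=\Delta/g$. We have shown the following.

- If $F(x)\ge\theta+g$, the optimum is $\emptyset$ and the gap is exactly $\Delta$.
- If $F(x)\le\theta-g$, the empty set is not optimal.

**Step (2): From pulls to reads.** Put $\lambda=K^{-\eta/5}$, $k=\lfloor\lambda^2/\gamma^2\rfloor$ and $T_0=K^{1-4\eta/5}/\gamma^2$. Only the $2m$ arms $p_i,q_i$ depend on $x$, each through one bit.

For such an arm, the two possible laws of its first $k$ rewards have total variation distance at most $\gamma\sqrt k/2\le\lambda$, by Pinsker's inequality. Write them as mixtures with a common component of weight $1-\lambda$. We can then generate these $k$ rewards exactly while reading the bit with probability only $\lambda$. If the arm is pulled more than $k$ times, we read the bit.

Thus any $T_0$ adaptive pulls can be simulated exactly, and the expected number of reads is at most
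$$2m\lambda+\frac{T_0}{k+1}\le2m\lambda+\frac{T_0\gamma^2}{\lambda^2}=o(K^\nu).$$
By Markov's inequality and property (b), a test using at most $T_0$ pulls has advantage $o(1)$. This holds uniformly in $\Delta$.

**Step (3): The stopping time.** Run a $0.1$-correct algorithm, and accept if it returns $\emptyset$ within $T_0$ pulls. If $F(x)\le\theta-g$, it accepts with probability at most $0.1$. This remains true when the optimum is not unique, because the acceptance probability is continuous in the means and a small perturbation breaks ties.

So the acceptance probability is at most $0.1+o(1)$ under $P^-$, and by Step (2) also under $P^+$. Under $P^+$, the algorithm returns a nonempty set with probability at most $0.1+o(1)$. It therefore stops within $T_0$ pulls with probability at most $0.2+o(1)$.

Hence there is an $x$ with $F(x)\ge\theta+g$ for which this probability is at most $1/4$. For large $K$,
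$$T_0=\frac{\alpha^2K^{3-4\eta/5}}{\Delta^2}\ge\frac{n^{3-\eta}}{\Delta^2}.$$
The second inequality in Eq. (1) follows from $\mathrm{width}(\mathcal M_G)\le n$ and $\mathbf H\le n/\Delta^2$. $\square$

## C Analysis of the Fixed Budget Algorithm (Theorem 3)

### C.1 Proof of Lemma 1

Write $A=M_*$ and $R=\sum_{e\in A}|w(e)-u(e)|$. Every closed set $B\subsetneq A$ satisfies
$$w(A\setminus B)\ge\Delta.\tag{5}$$

We first find $I^+\subseteq A$ with $|I^+|\le4R/\Delta$ such that $u(B)<u(A)$ for every closed $B$ with $I^+\subseteq B\subsetneq A$. If $R<\Delta$, Eq. (5) shows that $I^+=\emptyset$ works. Assume $R\ge\Delta$.

For $I\subseteq A$, let $f(I)$ be the maximum of $u(B)$ over closed sets with $I\subseteq B\subseteq A$. Then $u(A)\le f(I)\le u(A)+R$. Choose $I_0$ to minimize $f(I)+\Delta|I|/2$, and put $f_0=f(I_0)$. Comparison with the empty set gives $|I_0|\le2R/\Delta$.

For $v\in A$, let $B_v$ attain $f(I_0\cup\{v\})$. By the choice of $I_0$, we have $u(B_v)\ge f_0-\Delta/2$. Choose a minimal subfamily $B_{v_1},\dots,B_{v_r}$ that covers $A$.

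We claim that $r\le2R/\Delta$. This is clear for $r=1$, so let $r\ge2$. For $1\le k\le r$, let $Z_k$ consist of the arms that lie in at least $k$ of the chosen sets. Each $Z_k$ is closed and contains $I_0$, so $u(Z_k)\le f_0$. Moreover,
$$\sum_{k=1}^ru(Z_k)=\sum_{i=1}^ru(B_{v_i})\ge rf_0-\frac{r\Delta}2 .$$
It follows that $u(Z_2)\ge f_0-r\Delta/2$, and so $u(A\setminus Z_2)\le r\Delta/2$.

On the other hand, $A\setminus Z_2$ is the disjoint union of the $r$ sets $A\setminus\bigcup_{j\ne i}B_{v_j}$, which are nonempty by minimality. Eq. (5) gives $w(A\setminus Z_2)\ge r\Delta$. Therefore $r\Delta/2\le R$, as claimed.

Let $I^+=I_0\cup\{v_1,\dots,v_r\}$. If $B$ is closed and $I^+\subseteq B\subseteq A$, then $B\cap B_{v_i}$ contains $I_0\cup\{v_i\}$. The optimality of $B_{v_i}$ gives
$$u(B\cup B_{v_i})-u(B)=u(B_{v_i})-u(B\cap B_{v_i})\ge0 .$$
Adding the $r$ sets one at a time yields $u(A)\ge u(B)$. The inequality is strict for $B\ne A$, since $\boldsymbol u$ is generic.

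Now reverse the arcs of $G$ and negate both vectors. Closed sets become their complements. The same argument gives a set $I^-$ disjoint from $A$, of size at most $4\sum_{e\notin A}|w(e)-u(e)|/\Delta$, such that $u(B)<u(A)$ for every closed $B\supsetneq A$ that avoids $I^-$.

Finally, let $B\ne A$ be closed and agree with $A$ on $I=I^+\cup I^-$. Then
$$u(B)+u(A)=u(B\cap A)+u(B\cup A)<2u(A).\qquad\square$$

### C.2 Proof of Theorem 3

We use the I-MMSE identity [14]. Let $W$ be a random vector with finite second moment, let $Z$ be an independent standard Gaussian vector, and let $Y_z=\sqrt z\,W+Z$. Then, in nats,
$$\frac{d}{dz}I(W;Y_z)=\frac12\,\mathbb E\big\|W-\mathbb E[W\mid Y_z]\big\|_2^2 .$$
For an integer $z$, the vector $Y_z$ can be obtained by pulling every arm $z$ times.

**Step (1): Every prior is easy.** Let $W$ have any finitely supported distribution on instances of gap at least $\Delta$, and let $A$ be its optimum. Let $h(z)$ be the conditional entropy of $A$ given $Y_z$, and put
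$$U=\mathbb E[W\mid Y_z],\qquad V=\mathbb E[W\mid Y_z,A].$$
We have $I(A;Y_z)=I(W;Y_z)-I(W;Y_z\mid A)$. Applying the identity to both terms gives
$$-h'(z)=\tfrac12\,\mathbb E\|V-U\|_2^2 .\tag{6}$$

The vectors with a given optimum and gap at least $\Delta$ form a convex set. So $V$ has optimum $A$ and gap at least $\Delta$.

Condition on $Y_z$, and fix a generic vector $\boldsymbol u$ near $U$. By Lemma 1, $A$ is determined by $\boldsymbol u$ and a list of $k(A)\le4\|V-\boldsymbol u\|_1/\Delta$ accept or reject decisions. There are at most $(2n)^k$ lists of length $k$. Summing over the possible values of $A$ gives
$$\sum_A(40n)^{-k(A)}\le\sum_{k\ge0}20^{-k}=\frac{20}{19}.$$
By Gibbs' inequality, the posterior entropy of $A$ is at most $\log(20/19)+\log(40n)\,\mathbb E[k(A)\mid Y_z]$.

Let $\boldsymbol u\to U$, average over $Y_z$, and use the Cauchy–Schwarz inequality and Eq. (6). We obtain
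$$h(z)-0.06\le\frac{4\log(40n)}{\Delta}\sqrt{-2n\,h'(z)} .$$
Put $\Lambda=32n\log^2(40n)/\Delta^2$. As long as $h(z)>0.06$, the derivative of $1/(h(z)-0.06)$ is at least $1/\Lambda$. Since $h$ is nonincreasing, $h(z)\le0.06+\Lambda/z$ for all $z>0$.

Take $z=\lceil25\Lambda\rceil$, which is the first factor in Eq. (2). Then $h(z)\le0.1$. For any distribution $p$, the quantity $1-\max_ip_i$ is at most $-\log\max_ip_i$, which is at most the entropy of $p$. So the posterior mode is wrong with probability at most $0.1$.

**Step (2): One estimator for all instances.** A randomized estimator is a measurable map from $\mathbb R^n$ to the probability simplex on $\mathcal M_G$. These maps form a convex, weak-$*$ compact subset of $L^\infty$. The error probability on a fixed instance is affine and weak-$*$ continuous, because the Gaussian density is integrable.

By Step (1) and the minimax theorem, every finite set of instances of gap at least $\Delta$ has an estimator whose error is at most $0.1$ on each of them. By compactness, a single estimator has this property on all such instances.

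**Step (3): Amplification.** Run this estimator on $r=\lceil4\log(1/\delta)\rceil$ independent batches and return the most frequent answer. By Hoeffding's inequality, at least half of the answers are wrong with probability at most $e^{-0.32r}\le\delta$. $\square$
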